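# A Short Proof of the Communication Bounds for Atomic Multiple Tensor-Times-Matrix Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple Tensor-Times-Matrix (Multi-TTM) multiplies a tensor by a matrix along each mode, and it is a basic operation on Tucker-format data. Al Daas, Ballard, Grigori, Kumar, and Rouse proved a communication lower bound for load balanced, atomic parallel algorithms that start and end with one copy of the data. They also showed that a processor grid algorithm comes within a factor of 3 of the bound when the grid dimensions are treated as real numbers. We give a short, self-contained proof of both results for tensors of any order. The lower bound needs only counting and the inequality of arithmetic and geometric means. The grid comes from one construction that covers all ranges of the number of processors, and under the same convention it reduces the factor to 2. When the tensor dimensions and the number of processors are powers of two, and every array has at least one entry per processor, the construction gives an integral grid with factor 5/2.

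**Key words.** Communication lower bounds, Multi-TTM, Tucker decomposition, parallel algorithms

## 1. Introduction

A tensor in Tucker format is stored as a small core tensor together with one factor matrix per mode [13]. Passing from the full tensor to the core, or from the core back to the full tensor, requires a matrix multiplication along every mode. This combined operation is called Multi-TTM. On a distributed-memory machine, one wants to know how much data it forces the processors to exchange.

Al Daas, Ballard, Grigori, Kumar, and Rouse [1] answered this question for *atomic* algorithms, which form each term of the defining sum on a single processor. Their main result has two parts. The first is an explicit lower bound LB for load balanced algorithms that start and end with one copy of the data [1, Theorem 7.2]. The second is that an algorithm on a $2d$-dimensional processor grid, where $d$ is the number of modes, attains LB to within a constant factor [1, Theorem 8.1]. Their proof gives the factor 3 and does not impose integrality on the grid dimensions. (Numbering and comparisons refer to the arXiv version of [1].)

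The lower bound in [1] rests on a Hölder–Brascamp–Lieb (HBL) inequality and on the Karush–Kuhn–Tucker (KKT) conditions for a quasiconvex program. The longer part of the argument is the choice of grid. It distinguishes two scenarios with $d$ cases each, computes tentative grid dimensions that may be out of range, and repairs them in several passes.

We choose the grid in a different way. We begin with a block of the iteration space that is already in range and has exactly the desired matrix sizes. We then lengthen its sides along one tensor and shorten them along the other until it has the desired tensor sizes. A single inequality bounds the resulting growth in the matrix sizes. The formulas for the desired sizes are never used, so their cases do not arise.

Our contributions are to

- derive the lower bound of [1], under the same hypotheses, without HBL inequalities or KKT conditions (Theorem 4.3);
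- construct real grid dimensions with cost at most $2\,\mathrm{LB}$, with no case analysis beyond one symmetry (Theorem 5.1);
- obtain an integral grid with cost at most $\frac52\mathrm{LB}$ when all parameters are powers of two and the data can be split evenly (Theorem 5.3).

Section 2 reviews earlier work and identifies the ideas we take from it. Section 3 fixes the notation and the model. Section 4 proves the lower bound, Section 5 treats the algorithm, and Section 6 concludes. All arguments are for general $d$, so they include the three-dimensional results [1, Theorems 4.3 and 5.1].

## 2. Related Work

Communication lower bounds for matrix multiplication go back to Hong and Kung [11]. Irony et al. [12] obtained parallel bounds by comparing a set of loop iterations with its projections, and Christ et al. [9] extended this method to general loop nests through HBL inequalities. Dinh and Demmel [10] used linear programming to find tilings for projective loop nests with arbitrary loop bounds in the sequential cache model. Memory-independent parallel bounds with explicit constants have been derived from constrained optimization problems for the matricized-tensor times Khatri–Rao product [4, 5], for matrix multiplication [2], and recently for sketching [3].

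For Multi-TTM, the closest work is [1], and we know of no other proof of its result. The model, the bound, the algorithm, and the separation into a matrix problem and a tensor problem all come from that paper. So does the plan of matching the tensor terms exactly and charging the excess matrix cost to one of them. Lemma 3.1(b) below is a variant of the sum-versus-product inequality used there for that purpose. The new ingredient is the construction in Lemma 5.2.

Our lower bound proof combines familiar ideas. The minimizer in Lemma 4.1 is a water-filling solution [6, Section 5.5.3]. The inequality of arithmetic and geometric means (AM–GM) is applied to the same ratios in [2, Lemma 2], following [5], to prove quasiconvexity. We apply it directly to the objective. Charging $\lambda-1$ words to an entry shared by $\lambda$ processors is standard in hypergraph models of communication [7].

## 3. Notations and Preliminaries

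Let $\mathcal X$ be an $n_1\times\cdots\times n_d$ tensor, and let $\mathbf A^{(j)}$ be an $n_j\times r_j$ matrix for $j\in[d]=\{1,\dots,d\}$. Multi-TTM produces the $r_1\times\cdots\times r_d$ tensor

$$
\mathcal Y(r_1',\dots,r_d')=\sum_{n_1',\dots,n_d'}\mathcal X(n_1',\dots,n_d')\prod_{j\in[d]}\mathbf A^{(j)}(n_j',r_j'). \tag{3.1}
$$

For the letters $n,r,p,q,a,b,\alpha,\beta$, omitting the subscript denotes the product over all modes. For example, $n=n_1\cdots n_d$. There are $nr$ terms in (3.1), one for each *iteration point* $(n_1',\dots,n_d',r_1',\dots,r_d')$.

As in [1], the number of processors satisfies $1\le P\le nr$. We do not need the assumption $n_j,r_j\ge2$ made there. We write

$$
W=\frac{nr}{P},\qquad O=\frac1P\Big(n+r+\sum_{j\in[d]}n_jr_j\Big)
$$

for one processor's share of the terms and of the data.

### 3.1. Parallel Computation Model

We work in the model of [1]. The processors have unlimited private memories and are fully connected. A processor can send one message and receive one message at a time, and the cost of an algorithm is the number of words communicated along its critical path. In particular, the cost is at least the number of words sent by any one processor.

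An algorithm is *atomic* if each term of (3.1) is assigned to one processor, which accesses all $d+1$ of its factors. It is *load balanced* if every processor is assigned $W$ terms. It has *one copy of the data* if each input entry starts on one processor and each output entry ends on one processor. We call that processor the *owner* of the entry.

As is implicit in [1], a communicated word represents at most one array entry: it is a copy of an input entry or a partial sum of an output entry. A processor that uses an input entry it does not own must receive it. A processor that contributes to an output entry it does not own must send a partial sum of it.

### 3.2. Elementary Results

Apart from AM–GM, we need only the following observation.

**Lemma 3.1.** *Let $1\le \ell_j\le h_j$ for $j\in[d]$.*

*(a) Every $z$ with $\prod_j\ell_j\le z\le\prod_jh_j$ can be written as $z=\prod_jz_j$ with $\ell_j\le z_j\le h_j$. If $z$ and all $\ell_j,h_j$ are powers of two, the $z_j$ can be chosen to be powers of two.*

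*(b) $\sum_j(h_j-\ell_j)\le\prod_jh_j-\prod_j\ell_j$.*

*Proof.* Raise the factors continuously from $\ell_j$ to $h_j$, one after another. For (a), stop when the product equals $z$. At that moment all factors but at most one are at endpoints, which gives the statement about powers of two. For (b), raising one factor by $\delta$ raises the product by at least $\delta$, because the other factors are at least 1. ∎

## 4. Lower Bounds for General Multi-TTM

We first solve the optimization problem that bounds the amount of data a processor touches. We then convert that amount into communication.

### 4.1. Constrained Optimization Problems

**Lemma 4.1.** *Let $k_1,\dots,k_m\ge1$ have product $nr$. There is $t\ge1$ such that the numbers $x_j=\min\{k_j,t\}$ have product $W$. For any such $t$, if $0<y_j\le k_j$ for all $j$ and $\prod_jy_j\ge W$, then $\sum_jy_j\ge\sum_jx_j$.*

*Proof.* The product $\prod_j\min\{k_j,t\}$ is continuous in $t$. It equals 1 at $t=1$ and $nr$ at $t=\max_jk_j$, so it takes the value $W$.

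For each $j$, either $t/x_j=1$, or $t/x_j>1$ and $y_j\le k_j=x_j$. In both cases $y_j-x_j\ge(t/x_j)(y_j-x_j)$. Hence

$$
\sum_j(y_j-x_j)\ \ge\ t\Big(\sum_j\frac{y_j}{x_j}-m\Big)\ \ge\ 0,
$$

where the last step is AM–GM, since $\prod_j(y_j/x_j)\ge1$. ∎

We apply the lemma twice. The matrix sizes $(n_1r_1,\dots,n_dr_d)$ give a minimizer $(x_1^*,\dots,x_d^*)$, and the tensor sizes $(r,n)$ give a minimizer $(u^*,v^*)$. Define

$$
A=\sum_{j\in[d]}x_j^*,\qquad B=u^*+v^*,\qquad \mathrm{LB}=A+B-O .
$$

The next corollary shows that this is the bound of [1, Theorem 7.2]. Its formulas are not needed in any later proof.

**Corollary 4.2.** *Order the modes so that $k_j=n_jr_j$ is nondecreasing. For $i\in[d]$, put $K_i=k_{d-i+1}\cdots k_d$ and $L_i=K_i/k_{d-i+1}^{\,i}$, and put $L_{d+1}=\infty$. If $L_i\le P<L_{i+1}$, then*

$$
A=\sum_{j=1}^{d-i}n_jr_j+i\Big(\frac{K_i}{P}\Big)^{1/i}.
$$

*If $n\ge r$, then*

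$$
B=\begin{cases}r+n/P&\text{if }P<n/r,\\[2pt] 2\,(nr/P)^{1/2}&\text{if }P\ge n/r.\end{cases}
$$

*If $n<r$, the same formula holds with $n$ and $r$ exchanged.*

*Proof.* Since $L_1=1$, such an index $i$ exists. Take $t=(K_i/P)^{1/i}$. The condition $L_i\le P$ says that $t\le k_{d-i+1}$. For $i<d$ we have $L_{i+1}=K_i/k_{d-i}^{\,i}$, so $P<L_{i+1}$ says that $t>k_{d-i}$. Thus $\min\{k_j,t\}$ equals $k_j$ for $j\le d-i$ and equals $t$ otherwise. These numbers have product $W$, which gives $A$. The same calculation for the two sizes $r$ and $n$ gives $B$. ∎

### 4.2. Communication Lower Bounds

**Theorem 4.3.** *In every load balanced atomic Multi-TTM algorithm with one copy of the data, some processor sends at least $\mathrm{LB}=A+B-O$ words. In particular, that processor performs at least $\mathrm{LB}$ sends or receives, and the cost of the algorithm is at least $\mathrm{LB}$.*

*Proof.* Say that a processor *touches* an entry if one of its terms uses that entry or contributes to it. Fix a processor. Let it touch $v$ entries of $\mathcal X$, $u$ entries of $\mathcal Y$, and $y_j$ entries of $\mathbf A^{(j)}$.

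An iteration point is determined by its positions in the two tensors. It is also determined by its positions in the $d$ matrices. The processor has $W$ iteration points, so

$$
uv\ge W\qquad\text{and}\qquad y_1\cdots y_d\ge W .
$$

Also $u\le r$, $v\le n$, and $y_j\le n_jr_j$. By Lemma 4.1, every processor touches at least $A+B$ entries.

Suppose that an entry is touched by $\lambda$ processors. At least $\lambda-1$ of them do not own it, so at least $\lambda-1$ words are transferred for that entry. There are $P\cdot O$ entries, and their values of $\lambda$ sum to at least $P(A+B)$. The total number of words sent is therefore at least $P\cdot\mathrm{LB}$, and some processor sends at least the average. ∎

## 5. Parallel Algorithm for General Multi-TTM

We recall the algorithm of [1, Section 8]. The processors form a $p_1\times\cdots\times p_d\times q_1\times\cdots\times q_d$ grid with $pq=P$. The range $[n_j]$ is cut into $p_j$ equal intervals, and $[r_j]$ is cut into $q_j$ equal intervals. Each processor is assigned one of the resulting blocks of iteration points, which involves one block of each array. Every array block is owned in equal parts by the processors that touch it.

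**Algorithm 5.1** (Parallel atomic Multi-TTM [1]). Each processor performs the following steps.

1. Obtain its block of $\mathcal X$ by an All-Gather among the $P/p$ processors that touch that block.
2. For each $j\in[d]$, obtain its block of $\mathbf A^{(j)}$ by an All-Gather among the $P/(p_jq_j)$ processors that touch that block.
3. Compute the Multi-TTM of these blocks locally.
4. Sum the results by a Reduce-Scatter among the $P/q$ processors that touch the same block of $\mathcal Y$.

### 5.1. Cost Analysis

An All-Gather or Reduce-Scatter of a $w$-word block split evenly among $Q$ processors can be done at cost $w-w/Q$, for example by $Q-1$ shifts around a ring [8]. Here $w/Q$ is the part that each processor owns, and these parts add up to $O$ over the $d+2$ arrays. In terms of the side lengths $a_j=n_j/p_j$ and $b_j=r_j/q_j$ of a block, the cost of Algorithm 5.1 is therefore

$$
C=a+b+\sum_{j\in[d]}a_jb_j-O. \tag{5.1}
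$$

The requirements $1\le p_j\le n_j$, $1\le q_j\le r_j$, and $pq=P$ become

$$
1\le a_j\le n_j,\qquad 1\le b_j\le r_j,\qquad ab=W. \tag{5.2}
$$

The optimality theorem of [1] ignores divisibility: it bounds the expression (5.1) for real grid dimensions satisfying these requirements. We adopt the same convention in Section 5.2 and consider integral grids in Section 5.3.

### 5.2. Selection of $p_j$ and $q_j$

**Theorem 5.1.** *For all tensor dimensions and all $1\le P\le nr$, there are real numbers $p_j\in[1,n_j]$ and $q_j\in[1,r_j]$ with $pq=P$ for which the cost (5.1) satisfies $C\le2\,\mathrm{LB}$.*

The theorem follows from the next lemma, which turns any pair of solutions of the two product constraints into a grid.

**Lemma 5.2.** *Suppose that $1\le x_j\le n_jr_j$, $\ 1\le u\le r$, $\ 1\le v\le n$, and $x_1\cdots x_d=uv=W$. Put*

$$
D=\sum_{j\in[d]}\Big(x_j-\frac{n_jr_j}{P}\Big)+\Big(u-\frac rP\Big)+\Big(v-\frac nP\Big). \tag{5.3}
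$$

*Then there are side lengths satisfying (5.2) with $C\le2D$.*

*Proof.* Every parenthesis in (5.3) is nonnegative. Indeed $u=W/v\ge W/n=r/P$, and the others follow in the same way by bounding the remaining factors of $W$.

Factor $x_j=\alpha_j\beta_j$ with $1\le\alpha_j\le n_j$ and $1\le\beta_j\le r_j$, for instance by taking $\alpha_j=\min\{n_j,x_j\}$. Since $\alpha\beta=uv$, we have $\beta\le u$ or $\alpha\le v$. The lemma is unchanged when $(n_j,a_j,v)$ is exchanged with $(r_j,b_j,u)$, so we may assume $\beta\le u$.

We now use Lemma 3.1(a) twice. Since $\beta\le u\le r$, we can choose

$$
b_j\in[\beta_j,\,r_j]\qquad\text{with}\qquad b=u .
$$

Since $1\le v=\prod_j(x_j/b_j)\le\prod_j\max\{1,x_j/b_j\}$, we can then choose

$$
a_j\in\big[1,\,\max\{1,x_j/b_j\}\big]\qquad\text{with}\qquad a=v .
$$

These sides satisfy (5.2), because $x_j/b_j\le x_j/\beta_j=\alpha_j\le n_j$.

Both $b_j$ and $x_j$ are at least $\beta_j$, so

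$$
a_jb_j\le\max\{b_j,x_j\}\le x_j+(b_j-\beta_j).
$$

Summing over $j$, and using Lemma 3.1(b) and $\beta=W/\alpha\ge W/n=r/P$, we obtain

$$
C-D=\sum_j(a_jb_j-x_j)\ \le\ \sum_j(b_j-\beta_j)\ \le\ u-\beta\ \le\ u-\frac rP\ \le\ D. \qquad ∎
$$

*Proof of Theorem 5.1.* The minimizers $x_j^*,u^*,v^*$ of Section 4.1 satisfy the hypotheses of Lemma 5.2, and for them $D=\mathrm{LB}$. Take $p_j=n_j/a_j$ and $q_j=r_j/b_j$. ∎

This completes the proof of the main result of [1].

As an illustration, take $d=3$, $n_j=32$, $(r_1,r_2,r_3)=(2,2,128)$, and $P=64$. Then $x_j^*=64$, $u^*=v^*=512$, and $\mathrm{LB}=630$. No block matches all five of these sizes, because $b=512$ forces $b_3=128>x_3^*$. The construction starts from $\alpha_j=32$ and $\beta_j=2$. It lengthens the output sides to $(2,2,128)$ and shortens the input sides to $(32,16,1)$. The resulting grid is $1\times2\times32\times1\times1\times1$, with $C=662$.

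### 5.3. Obtaining Integral Processor Grids

This subsection is not needed for Theorems 4.3 and 5.1. For parameters that are powers of two, [1, Section 6.3.1] rounds the grid after it has been chosen and bounds the growth in the data accessed. Since Lemma 5.2 does not require its input to be optimal, we can round before choosing the grid and compare the cost directly with LB.

**Theorem 5.3.** *Let all $n_j$, $r_j$, and $P\le nr$ be powers of two. Then there are integers $p_j\mid n_j$ and $q_j\mid r_j$ with $pq=P$ and $C\le\frac52\mathrm{LB}$. If also $P\le\min\{n,r,n_1r_1,\dots,n_dr_d\}$, then every block splits evenly among its owners, so Algorithm 5.1 runs at cost $C$ with no further divisibility assumption.*

*Proof.* Consider either application of Lemma 4.1, with minimizer $x_j=\min\{k_j,t\}$. We claim that the $x_j$ can be replaced by powers of two in $[1,k_j]$, with the same product, while increasing $\sum_j(x_j-k_j/P)$ by a factor of at most $5/4$.

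Suppose that some $x_j$ is not a power of two. Let $J=\{j:k_j>t\}$ and $I=|J|$. Then $t^I$ is a power of two but $t$ is not. Hence $t=2^{s+\theta}$ with $\theta=g/I$, for integers $s\ge0$ and $0<g<I$. In particular $I\ge2$, and $k_j\ge2^{s+1}$ for $j\in J$.

Replace $g$ of the values $x_j$ with $j\in J$ by $2^{s+1}$, and replace the other $I-g$ by $2^s$. The product is unchanged. The sum increases by

$$
It\big((1+\theta)2^{-\theta}-1\big)\le It\Big(\frac{2}{e\ln2}-1\Big)<\frac{It}{16}.
$$

On the other hand, $P=\prod_{i\in J}(k_i/t)$, and each factor is at least $2^{1-\theta}\ge2^{1/I}$. For $j\in J$ this gives $P\ge2^{(I-1)/I}k_j/t\ge\sqrt2\,k_j/t$, so

$$
x_j-k_j/P\ \ge\ (1-1/\sqrt2)\,t\ >\ t/4 .
$$

The terms with $j\notin J$ are nonnegative. Thus $\sum_j(x_j-k_j/P)>It/4$ before rounding, which proves the claim.

Rounding both minimizers gives an input to Lemma 5.2 that consists of powers of two and has $D\le\frac54\mathrm{LB}$. By Lemma 3.1(a), all $\alpha_j,\beta_j,a_j,b_j$ in that proof can be taken to be powers of two. The grid is then integral, and $C\le2D\le\frac52\mathrm{LB}$. Under the last hypothesis, $P$ divides the size of every array, so each processor owns a whole number of entries of each of its blocks. ∎

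## 6. Conclusions

We have reproved the communication lower bound for load balanced atomic Multi-TTM with one copy of the data, together with the optimality of the grid algorithm of [1]. The lower bound follows from two counting inequalities and AM–GM. Optimality follows from Lemma 5.2, which combines any feasible matrix sizes and tensor sizes with product $W$ into one block at a loss of at most a factor of 2 for real grid dimensions.

We have not determined the best possible factor, and our integral result is limited to powers of two. Like those of [1], the bounds do not cover algorithms that share partial products between processors, such as a sequence of distributed single TTMs, and the algorithm assumes that local memory is sufficient. It would be interesting to know whether a similar construction simplifies grid selection for other tensor computations.
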